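\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Backward regression in\\ a stable Cox-Ingersoll-Ross model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent\textit{Abstract:} Least squares estimation in the stable
Cox-Ingersoll-Ross model rests on the regression of an observation on the
preceding one, which is linear with slope $e^{-b}$. We ask for the
regression in the opposite direction. In equilibrium it is again exactly
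linear, but with slope $e^{-(\alpha-1)b}$, and this remains true for a wide
class of volatility functions. Among branching processes with a constant
immigration rate, the property characterizes the stable ones. We derive
three consequences. The maximal correlation of the model at lag $t$ equals
$e^{-\alpha bt/2}$. The probability of staying below the long-run mean has
explicit sharp asymptotics, and the Yaglom limit is identified. Finally,
for known $\alpha$, weighted least squares applied to the reversed data
gives $\sqrt n$-consistent, asymptotically Gaussian estimators of the drift
that use no knowledge of the volatility function.
\end{quote}

\section{Introduction}

Let $a,b,\sigma>0$ and $1<\alpha<2$. The \textit{stable Cox-Ingersoll-Ross
model} (SCIR-model) is the nonnegative solution of
\begin{equation}\label{scir}
dX_t=(a-bX_t)dt+\sigma X_{t-}^{1/\alpha}dZ_t,
\end{equation}
where $\{Z_t\}$ is the centered pure-jump L\'evy process with L\'evy measure
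\begin{equation}\label{nu}
\nu_\alpha(dz)=\frac{1_{\{z>0\}}dz}{\alpha\Gamma(-\alpha)z^{\alpha+1}}.
\end{equation}
It is a \textit{continuous-state branching process with immigration}
(CBI-process) that has infinite variance and reverts to the mean $m=a/b$.
Jiao et al.\ (2017) used processes of this kind to describe interest rates
that stay low for long periods and occasionally make large jumps. Most of
our results do not depend on the form of the volatility, so we also consider
\begin{equation}\label{sde}
dX_t=(a-bX_t)dt+g(X_{t-})dZ_t,
\end{equation}
where $g$ is an increasing function subject to Condition~\ref{cond} below.

Estimation of the SCIR-model from low frequency observations
$X_0,X_1,\dots,X_n$ was studied by Li and Ma (2015). Their starting point is
the regression
\begin{equation}\label{fwd}
X_k=\rho+\gamma X_{k-1}+\varepsilon_k,\qquad
\gamma=e^{-b},\quad \rho=m(1-\gamma).
\end{equation}
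They showed that the \textit{weighted conditional least squares estimators}
(WCLSEs) of $(b,a)$ converge at rate $n^{(\alpha-1)/\alpha}$ to a stable
limit. For $\alpha<(1+\sqrt5)/2$ they obtained the slower rate
$n^{(\alpha-1)/\alpha^2}$ for the unweighted ones. Both rates are below
$\sqrt n$, and no weight can give $\varepsilon_k$ a finite variance, since
its conditional variance is infinite. Later work has treated continuous and
high frequency observations; see Barczy et al.\ (2019) and Bayraktar and
Cl\'ement (2023, 2024). At low frequency one may also use the conditional
characteristic function, as in Singleton (2001), but this requires a fully
specified model.

In this paper we ask what becomes of (\ref{fwd}) when the data are read
backwards. The classical Cox-Ingersoll-Ross diffusion is reversible, so for
it nothing changes. The stable model is not reversible; see Handa (2012).
Its reversed process has only downward jumps, at rates that involve the
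stationary density, and there is no evident reason for its conditional mean
to be simple. Nevertheless, we prove that the stationary solution of
(\ref{sde}) satisfies
\begin{equation}\label{main}
\E(X_0\mid X_t)=m+e^{-\theta t}(X_t-m),\qquad \theta:=(\alpha-1)b,
\end{equation}
whatever the function $g$. Conversely, among random subcritical
CBI-processes with a constant immigration rate, only the classical and the
stable models have a linear backward regression at all lags.

The identity (\ref{main}) has three consequences. The first is that the
maximal correlation between the past of the stationary SCIR-model and its
future after a lag $t$ is exactly $e^{-\alpha bt/2}$, the geometric mean of
the two regression slopes. Thus the strong mixing theorem of Li and Ma
(2015) is complemented by an exact formula for the $\rho$-mixing
coefficient.

The second concerns the persistence of low values. Let $\mu$ be the
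stationary law of (\ref{sde}) and $\tau$ the first passage time above $m$.
We show that, as $t\to\infty$, uniformly in $0\le x<m$,
\begin{equation}\label{pers}
\PP_x(\tau>t)\sim
\frac{\int (m-y)_+\,\mu(dy)}{\int (m-y)_+^{\alpha}\,\mu(dy)}\,
(m-x)^{\alpha-1}e^{-\theta t}.
\end{equation}
Conditionally on $\{\tau>t\}$, the law of $X_t$ converges to the
probability measure proportional to $(m-y)_+\mu(dy)$.

The third is statistical. From (\ref{main}) we get
\begin{equation}\label{bwd}
X_{k-1}=\rho_*+\gamma_*X_k+\eta_k,\qquad
\gamma_*=e^{-\theta},\quad \rho_*=m(1-\gamma_*),
\end{equation}
and, unlike $\varepsilon_k$, the error $\eta_k$ can be tamed by a weight:
$\eta_k/(1+X_k)$ has moments of all orders. We define the \textit{backward
WCLSEs} $(\tilde\gamma_n,\tilde\rho_n)$ by minimizing over
$(\gamma_*,\rho_*)$ the sum
\begin{equation}\label{sum}
\sum_{k=1}^n\frac{(X_{k-1}-\gamma_*X_k-\rho_*)^2}{(1+X_k)^2},
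\end{equation}
and we put
\begin{equation}\label{est}
\tilde m_n=\frac{\tilde\rho_n}{1-\tilde\gamma_n},\qquad
\tilde b_n=-\frac{\log\tilde\gamma_n}{\alpha-1},\qquad
\tilde a_n=\tilde m_n\tilde b_n.
\end{equation}
These estimators are asymptotically Gaussian at rate $\sqrt n$. None of them
uses $g$, and $\tilde m_n$ does not use $\alpha$ either. When $\alpha$ is
unknown, it is estimated consistently by comparing the forward and backward
slopes.

The closest earlier results concern constant volatility. The sampled process
is then a stable autoregression, and (\ref{main}) goes back to the
regression formula for stable vectors of Kanter (1972). Cambanis and
Fakhre-Zakeri (1994) determined which first order autoregressions have a
linear backward regression. Gouri\'eroux and Zako\"{\i}an (2017) and Fries
and Zako\"{\i}an (2019) showed that the reversed conditional laws have
lighter tails than the noise. Those arguments use the independence of the
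error and the past, which fails in (\ref{fwd}). The factor $\alpha$ behind
(\ref{main}) is also visible in the reversed drift found by Yoon et al.\
(2023) for a state-independent noise coefficient. Reversed affine processes
were studied by Gouri\'eroux and Lu (2023), and the use of a reversed
process as a source of moment conditions is due to Hansen and Scheinkman
(1995).

The maximal correlation for constant volatility is contained in Bryc et al.\
(2005). Handa (2014) bounded the spectral gap of a different model, with
stable immigration. Like him, we reduce the problem to the L\'evy measure of
$\mu$, an idea of Stannat (2005); see also Chang and Chen (2024). As for
(\ref{pers}), the factor $(m-x)^{\alpha-1}$ is the classical harmonic
function of a stable process on a half-line; see Bertoin (1996). Yaglom
limits of self-similar processes were studied by Haas and Rivero (2012), and
the downward passage times of CBI-processes, which involve no overshoot, by
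Duhalde et al.\ (2014). Here there is no self-similarity and the level can
be crossed by a jump. Time reversal removes the overshoot, and this is how
we find the Yaglom limit and the constant in (\ref{pers}).

Section~2 collects the properties of (\ref{sde}) that we need. The identity
(\ref{main}) and its converse are proved in Section~3. The maximal
correlation is computed in Section~4, persistence is studied in Section~5,
and the estimators are treated in Section~6.

\medskip
\textbf{Notation.} We write $\R_+=[0,\infty)$, $x_+=\max(x,0)$ and
$\mu(f)=\int f\,d\mu$. The supremum norm is $\|\cdot\|$. The letter $C$
stands for a finite positive constant that may change from line to line.
Numbered results of Li and Ma (2015) are quoted from its arXiv version of
January 2013.

\section{Stochastic equations and stationarity}

This section contains moment bounds for (\ref{sde}) and an identity for its
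stationary law. The following condition is assumed whenever (\ref{sde}) is
discussed. It holds for $g(x)=\sigma x^\kappa$ with $1/2\le\kappa<1$, and in
particular for the SCIR-model.

\begin{condition}\label{cond}
The function $g:\R_+\to\R_+$ is nondecreasing and locally H\"older
continuous of order $1/2$, with $g(0)=0$ and $g(x)>0$ for $x>0$. Moreover,
$g(x)\le C(1+x)^\kappa$ for some $\kappa<1$.
\end{condition}

We use two results of Fu and Li (2010, Theorems~6.2 and~5.5). For any
nonnegative initial value, (\ref{sde}) has a pathwise unique nonnegative
strong solution. Two solutions driven by the same noise and having ordered
initial values remain ordered at all times, almost surely. Let $\{X_t(x)\}$
be the solution started from $x$, let $\PP_x$ be its law, and let
$(P_t)_{t\ge0}$ be the transition semigroup. By the scaling property of
$\nu_\alpha$, the jump measure of $\{X_t\}$ has compensator
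$g(X_{s-})^\alpha ds\,\nu_\alpha(dz)$, and the operator in It\^o's formula is
\[
Af(x)=(a-bx)f'(x)+g(x)^\alpha\int_0^\infty[f(x+z)-f(x)-zf'(x)]\nu_\alpha(dz).
\]

\begin{proposition}\label{mom}
Let $V_p(x)=(1+x)^p$. For $1<p<\alpha$ we have
\[
\sup_{t\ge0}\E_x[V_p(X_t)]\le CV_p(x),\qquad
\E_x\Big[\sup_{s\le t}V_p(X_s)\Big]\le C(t)V_p(x),
\]
and $N_t:=e^{bt}(X_t-m)$ is a martingale. For $p<0$ we have
$\E_x[V_p(X_1)]\le CV_p(x)$.
\end{proposition}

\begin{proof}
For any $p<\alpha$, the substitution $z=(1+x)y$ gives
\[
AV_p=p(a+b)V_{p-1}-pbV_p+c_p\,g^\alpha V_{p-\alpha},
\]
where $c_p=\int[(1+y)^p-1-py]\nu_\alpha(dy)$ is finite. Since $\kappa<1$, we
get $AV_p\le C-bV_p$ for $1<p<\alpha$ and $AV_p\le CV_p$ for $p<0$. It\^o's
formula, localization and Fatou's lemma give the first and the last bound.
For $1<p<\alpha$ they also give $\E_x[V_p(X_T)]\le V_p(x)+Ct$ for every
stopping time $T\le t$. Now $dN_s=e^{bs}g(X_{s-})dZ_s$, so $N$ is a local
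martingale that is bounded in $L^p$ over such stopping times. Hence it is a
martingale, and Doob's inequality gives the remaining bound.
\end{proof}

\begin{proposition}\label{erg}
For $x,y,t\ge0$ we have
\begin{equation}\label{contr}
\E|X_t(x)-X_t(y)|=e^{-bt}|x-y|.
\end{equation}
There is a unique stationary law $\mu$. It has mean $m$ and finite moments
of all positive orders below $\alpha$. Under $\mu$, the sequence $\{X_k\}$
is ergodic.
\end{proposition}

\begin{proof}
The difference in (\ref{contr}) has constant sign, so the identity follows
from $\E_x(X_t)=m+e^{-bt}(x-m)$. Thus $P_t$ contracts the
$L^1$-Wasserstein distance by the factor $e^{-bt}$. The fixed point $\mu$ of
$P_1$ is fixed by every $P_t$, has mean $m$, and is the weak limit of
$P_t(x,\cdot)$ for every $x$. Therefore $\mu$ is the only invariant
probability of $P_1$, which implies ergodicity. Its moments are finite by
Proposition~\ref{mom} and Fatou's lemma.
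\end{proof}

In particular $\mu(g^\alpha)<\infty$. The next lemma is the place where the
stability of the noise enters the proof of (\ref{main}).

\begin{lemma}\label{stein}
For every bounded Lipschitz function $f$ on $\R_+$,
\begin{equation}\label{id}
\int g(x)^\alpha\mu(dx)\int_0^\infty z[f(x+z)-f(x)]\nu_\alpha(dz)
=\alpha b\int(x-m)f(x)\mu(dx).
\end{equation}
\end{lemma}

\begin{proof}
By mollification and dominated convergence we may assume that $f$ is
continuously differentiable. Let $F(x)=\int_0^xf(y)dy$. Then
$|AF(x)|\le C(1+x+g(x)^\alpha)$. By Proposition~\ref{mom}, for a stationary
solution the local martingale $F(X_t)-\int_0^tAF(X_s)ds$ has an integrable
supremum on bounded intervals. Hence $\mu(AF)=0$. On the other hand,
(\ref{nu}) gives $\alpha\,\nu_\alpha(u,\infty)\,du=u\,\nu_\alpha(du)$, so by
Fubini's theorem
\[
\int_0^\infty[F(x+z)-F(x)-zf(x)]\nu_\alpha(dz)
=\frac1\alpha\int_0^\infty u[f(x+u)-f(x)]\nu_\alpha(du).
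\]
Substituting this into $\mu(AF)=0$ proves (\ref{id}).
\end{proof}

\begin{lemma}\label{ac}
The law $\mu$ is absolutely continuous. It charges $(m,\infty)$, and it
charges $[0,\epsilon)$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
For $f(x)=e^{-\lambda x}$ with $\lambda>0$, the identity (\ref{id}) reads
\begin{equation}\label{lap}
\lambda^{\alpha-1}\int g(x)^\alpha e^{-\lambda x}\mu(dx)
=\alpha\int(a-bx)e^{-\lambda x}\mu(dx).
\end{equation}
Thus $g^\alpha\mu$ is the convolution of a finite signed measure with the
locally integrable function $x^{\alpha-2}/\Gamma(\alpha-1)$. So $\mu$ is
absolutely continuous on $(0,\infty)$. Since $g(x)^\alpha\le Cx^{\alpha/2}$
near zero, the left side of (\ref{lap}) is $O(\lambda^{\alpha/2-1})$ as
$\lambda\to\infty$, while the right side tends to $\alpha a\mu(\{0\})$.
Hence $\mu(\{0\})=0$. If $\mu[0,\epsilon)=0$, then (\ref{lap}) gives
$\lambda^{\alpha-1}g(\epsilon)^\alpha\le\alpha a$ for all $\lambda$, which
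is impossible. Finally, a diffuse law with mean $m$ charges $(m,\infty)$.
\end{proof}

\section{Backward regression}

We now prove (\ref{main}) and its converse. The transition laws of
(\ref{sde}) are not explicit in general, so the proof proceeds by computing
the covariation of two forward martingales.

\begin{theorem}\label{T1}
Let $\{X_t\}$ be a stationary solution of (\ref{sde}) and let
$\theta=(\alpha-1)b$. Then for $0\le r\le t$, almost surely,
\[
\E(X_r\mid X_u,\ u\ge t)=m+e^{-\theta(t-r)}(X_t-m).
\]
\end{theorem}

\begin{proof}
By stationarity and the Markov property it is enough to prove (\ref{main}).
Let $f$ be bounded and Lipschitz, and set
\[
\Phi(t)=\E[(X_0-m)f(X_t)]=\int(x-m)P_tf(x)\mu(dx).
\]
Fix $t>0$ and put $u_s=P_{t-s}f$ for $0\le s\le t$. By (\ref{contr}), the
functions $u_s$ are Lipschitz uniformly in $s$. The process has no fixed
jump times, so $u_s(x)$ is continuous in $s$, and hence jointly continuous.
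Therefore $M_s:=u_s(X_s)$ is a bounded c\`adl\`ag martingale with jumps
$\Delta M_s=u_s(X_s)-u_s(X_{s-})$.

The martingale $N_s=e^{bs}(X_s-m)$ is purely discontinuous, so
\[
[M,N]_t=\sum_{0<s\le t}e^{bs}\Delta X_s\,[u_s(X_s)-u_s(X_{s-})].
\]
The sum of the absolute values of these terms has expectation at most
\[
Cte^{bt}\mu(g^\alpha)\int_0^\infty z\,(z\wedge1)\,\nu_\alpha(dz)<\infty.
\]
Moreover, $\sup_{s\le t}|N_s|$ is integrable by Proposition~\ref{mom}. Thus
the local martingale $MN-[M,N]$ is a martingale. We have
$\E(M_tN_t)=e^{bt}\Phi(0)$ and $\E(M_0N_0)=\Phi(t)$. By the compensation
formula and then Lemma~\ref{stein},
\begin{align*}
e^{bt}\Phi(0)-\Phi(t)
&=\int_0^te^{bs}ds\int g(x)^\alpha\mu(dx)
  \int_0^\infty z[u_s(x+z)-u_s(x)]\nu_\alpha(dz)\\
&=\alpha b\int_0^te^{bs}\Phi(t-s)ds.
\end{align*}
Hence the continuous function $\Psi(t)=e^{-bt}\Phi(t)$ solves
$\Psi(t)=\Psi(0)-\alpha b\int_0^t\Psi(s)ds$. It follows that
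$\Phi(t)=e^{-\theta t}\Phi(0)$, that is,
\[
\E[(X_0-m)f(X_t)]=e^{-\theta t}\,\E[(X_t-m)f(X_t)].
\]
Bounded Lipschitz functions determine finite signed measures, so
(\ref{main}) follows.
\end{proof}

For the converse we recall some facts from Section~2 of Li and Ma (2015).
Consider a subcritical branching mechanism
\[
\phi(\lambda)=b\lambda+c_0\lambda^2
+\int_0^\infty(e^{-\lambda u}-1+\lambda u)\,n(du),
\]
where $b>0$, $c_0\ge0$ and $\int(u\wedge u^2)n(du)<\infty$. We exclude the
deterministic case $\phi(\lambda)=b\lambda$. Let $v_t(\lambda)$ solve
$\partial_tv_t=-\phi(v_t)$ with $v_0=\lambda$. Then
$v_s\circ v_t=v_{s+t}$, $v_t(\lambda)\le e^{-bt}\lambda$, and
$v_t(\lambda)\sim e^{-bt}\lambda$ as $\lambda\to0$. The CBI-process with
mechanism $\phi$ and immigration rate $a>0$ has a unique stationary law
$\mu$, with mean $m=a/b$ and Laplace transform
\[
L(\lambda)=\exp\Big\{-\int_0^\lambda\frac{az}{\phi(z)}dz\Big\}.
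\]
In terms of $w_\lambda(x):=e^{-\lambda x}/L(\lambda)$, its semigroup is
given by
\begin{equation}\label{w}
P_tw_\lambda=w_{v_t(\lambda)}.
\end{equation}
The SCIR-model corresponds to
$\phi(\lambda)=b\lambda+\sigma^\alpha\lambda^\alpha/\alpha$.

\begin{theorem}\label{T2}
For a stationary CBI-process as above, $\E(X_0\mid X_t)$ is an affine
function of $X_t$ for every $t>0$ if and only if
$\phi(\lambda)=b\lambda+c\lambda^\alpha$ for some $c>0$ and $1<\alpha\le2$.
If $\phi(\lambda)-b\lambda$ is regularly varying at zero, then affineness at
a single $t>0$ already implies this form.
\end{theorem}

\begin{proof}
Let $G(\lambda)=1-b\lambda/\phi(\lambda)$. It takes values in $(0,1)$ for
$\lambda>0$, and $G(0+)=0$. Differentiating $L$ gives
$\int(m-x)w_\lambda(x)\mu(dx)=mG(\lambda)$. So by (\ref{w}),
\[
\E[(m-X_0)w_\lambda(X_t)]=mG(v_t(\lambda)),\qquad
\E[(m-X_t)w_\lambda(X_t)]=mG(\lambda).
\]
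By uniqueness of Laplace transforms, the regression at lag $t$ is affine
with slope $k(t)$ if and only if
\begin{equation}\label{G}
G(v_t(\lambda))=k(t)G(\lambda),\qquad\lambda>0.
\end{equation}
Suppose this holds for all $t$. Differentiation at $t=0$ gives
$\phi G'=\vartheta G$ with $\vartheta=-k'(0)$. Since $\phi(1-G)=b\lambda$,
this is equivalent to
\[
\frac{d}{d\lambda}\log\frac{G}{1-G}=\frac{\vartheta}{b\lambda}.
\]
But $G/(1-G)=\phi/(b\lambda)-1$. Hence
$\phi(\lambda)=b\lambda+c\lambda^{1+\vartheta/b}$ for some $c>0$. We have
$\vartheta>0$ because $G(0+)=0$, and $\vartheta\le b$ because
$\phi(\lambda)=O(\lambda^2)$ at infinity. Conversely, if
$\phi(\lambda)=b\lambda+c\lambda^\alpha$, then $\phi G'=(\alpha-1)bG$, which
gives (\ref{G}) with $k(t)=e^{-(\alpha-1)bt}$.

Finally, suppose that (\ref{G}) holds for one $t>0$ and that
$\phi(\lambda)-b\lambda$ is regularly varying at zero. Then $G$ is regularly
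varying at zero, with some index $\iota$. For fixed $s$, the ratio
$G(v_s(\lambda))/G(\lambda)$ is unchanged when $\lambda$ is replaced by
$v_t(\lambda)$, and it tends to $e^{-\iota bs}$ as $\lambda\to0$. Since
$v_{nt}(\lambda)\to0$ as $n\to\infty$, the ratio is constant. So (\ref{G})
holds at every lag.
\end{proof}

\begin{remark}
If $\int u^2n(du)<\infty$, then $\phi(\lambda)-b\lambda\sim C\lambda^2$ at
zero. Thus, among the processes above with finite variance, the classical
diffusion is the only one whose backward regression is linear at even one
lag.
\end{remark}

\section{Maximal correlation}

In this section $\{X_t:t\in\R\}$ is the stationary SCIR-model. Let
$\varrho(t)$ be the supremum of the correlations of nondegenerate square
integrable variables $U$ and $V$ that are measurable with respect to
$\sigma(X_s:s\le0)$ and $\sigma(X_s:s\ge t)$, respectively. By the Markov
property, $\varrho(t)$ is the norm of $P_t$ on
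$\{f\in L^2(\mu):\mu(f)=0\}$. Linearity of both regressions does not in
general determine the maximal correlation; see Papadatos (2014). Here it
does, because the branching property transfers the two regressions to the
L\'evy measure of $\mu$.

Put $c=\sigma^\alpha/\alpha$. The function
$-L'/L=m(1-G)=a/(b+c\lambda^{\alpha-1})$ is completely monotone and vanishes
at infinity. Hence there is a measure $\Pi$ on $(0,\infty)$ such that
\begin{equation}\label{Pi}
-\log L(\lambda)=\int(1-e^{-\lambda x})\Pi(dx),\qquad
mG(\lambda)=\int(1-e^{-\lambda x})\,x\Pi(dx).
\end{equation}
Let $(Q_t)_{t\ge0}$ be the semigroup of the branching process without
immigration. It satisfies $\int e^{-\lambda y}Q_t(x,dy)=e^{-xv_t(\lambda)}$
and $\int yQ_t(x,dy)=e^{-bt}x$.

\begin{lemma}\label{schur}
For every bounded measurable function $F$ on $\R_+$ with $F(0)=0$,
\[
\int(Q_tF)^2d\Pi\le e^{-\alpha bt}\int F^2d\Pi.
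\]
\end{lemma}

\begin{proof}
By (\ref{Pi}), the relation $G(v_t(\lambda))=e^{-\theta t}G(\lambda)$ says
that the finite measures $\int x\Pi(dx)Q_t(x,dy)$ and $e^{-\theta t}y\Pi(dy)$
give the same integral to $1-e^{-\lambda y}$ for every $\lambda>0$. So they
coincide on $(0,\infty)$. By the Cauchy-Schwarz inequality,
\[
[Q_tF(x)]^2\le e^{-bt}x\int_{(0,\infty)}\frac{F(y)^2}{y}Q_t(x,dy).
\]
Integrate against $\Pi$ and use $b+\theta=\alpha b$.
\end{proof}

\begin{theorem}\label{T3}
For every $t\ge0$ we have $\varrho(t)=e^{-\alpha bt/2}$.
\end{theorem}

\begin{proof}
Let $K(\lambda,\lambda')=\int(1-e^{-\lambda x})(1-e^{-\lambda'x})\Pi(dx)$.
By (\ref{Pi}),
\begin{equation}\label{cov}
\mathrm{Cov}_\mu(w_\lambda,w_{\lambda'})=e^{K(\lambda,\lambda')}-1.
\end{equation}
Fix $\lambda_1,\dots,\lambda_l>0$, and let $K_t$ be the nonnegative definite
matrix with entries $K(v_t(\lambda_i),v_t(\lambda_j))$. Lemma~\ref{schur},
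applied to $F(x)=\sum_ic_i(1-e^{-\lambda_ix})$, shows that
$K_t\le e^{-\alpha bt}K_0$ as quadratic forms. By the Schur product theorem,
the entrywise powers satisfy
\[
K_t^{\circ j}\le e^{-j\alpha bt}K_0^{\circ j}\le e^{-\alpha bt}K_0^{\circ j},
\qquad j\ge1.
\]
Divide by $j!$ and sum over $j$. In view of (\ref{w}) and (\ref{cov}), we get
\[
\mathrm{Var}_\mu(P_tf)\le e^{-\alpha bt}\,\mathrm{Var}_\mu(f)
\]
for $f=\sum_ic_iw_{\lambda_i}$. Such functions are dense in $L^2(\mu)$, so
$\varrho(t)\le e^{-\alpha bt/2}$.

For the lower bound, note that
$G(\lambda)\sim cb^{-1}\lambda^{\alpha-1}$ as $\lambda\to0$. Therefore
\[
K(\lambda,\lambda)
=m\int_0^{2\lambda}G(z)dz-2m\int_0^\lambda G(z)dz
\sim\frac{mc}{\alpha b}(2^\alpha-2)\lambda^\alpha.
\]
Since $v_t(\lambda)\sim e^{-bt}\lambda$, the ratio
$\mathrm{Var}_\mu(P_tw_\lambda)/\mathrm{Var}_\mu(w_\lambda)$ tends to
$e^{-\alpha bt}$.
\end{proof}

\section{Persistence below the mean}

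We return to the general equation (\ref{sde}). Let $D=[0,m)$ and
$\tau=\inf\{t\ge0:X_t\ge m\}$. Since the paths have no negative jumps, they
are upper semicontinuous, and so $\{\tau>t\}=\{\sup_{s\le t}X_s<m\}$. For
bounded measurable $f$ on $D$ define the semigroup
\[
T_tf(x)=e^{\theta t}\,\E_x[f(X_t);\tau>t],\qquad x\in D.
\]
We also put
\[
h(x)=(m-x)_+^{\alpha-1},\qquad
\chi(dx)=\frac{(m-x)_+\,\mu(dx)}{\int(m-y)_+\,\mu(dy)}.
\]

\begin{proposition}\label{qsd}
We have $\chi(T_tf)=\chi(f)$. Thus $\chi$ is a quasi-stationary
distribution, and if $X_0$ has law $\chi$, then $\tau$ is exponential with
parameter $\theta$.
\end{proposition}

\begin{proof}
Take a stationary solution, fix $t$, and put $Y_s=X_{(t-s)-}$ for
$0\le s\le t$, with $X_{0-}=X_0$. The process $Y$ is c\`adl\`ag and has no
positive jumps, and $Y_s=X_{t-s}$ a.s.\ for each $s$. By Theorem~\ref{T1},
$e^{\theta s}(m-Y_s)$ is a martingale in the augmented filtration of $Y$.
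Let $S=\inf\{s\le t:Y_s\ge m\}$, with $\inf\emptyset=\infty$. On
$\{Y_0<m,\,S\le t\}$ we have $Y_S=m$. Extend $f$ by zero outside $D$. Then
optional stopping gives
\[
\E[f(X_t)(m-X_t)]=e^{\theta t}\,\E[f(X_t)(m-X_0);S>t].
\]
It remains to see that $\{S>t\}=\{\tau>t\}$ a.s. The first event says that
$X_{u-}<m$ for all $u\le t$, and it contains the second because
$X_{u-}\le X_u$. On the first event, right continuity gives $X_u\le m$ for
$u<t$, and $X_t=X_{t-}<m$ a.s. Equality $X_u=m$ would require a jump landing
exactly at $m$. This has probability zero by the compensation formula,
because $\nu_\alpha$ is diffuse.
\end{proof}

\begin{lemma}\label{harm}
We have $T_th=h$ for all $t\ge0$. There is a constant $C_0$ such that
$T_t1\le C_0h$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $h_p(x)=(m-x)_+^p$ for $p>0$. Analytic continuation of the beta integral
gives, for $y>0$,
\[
\int_0^\infty[(y-z)_+^p-y^p+pzy^{p-1}]\nu_\alpha(dz)
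=\frac{\Gamma(p+1)}{\alpha\Gamma(p+1-\alpha)}\,y^{p-\alpha},
\]
where $1/\Gamma(0)=0$. Consequently, on $D$,
\begin{equation}\label{Ah}
Ah=-\theta h,\qquad Ah_\alpha=-\alpha bh_\alpha+\Gamma(\alpha)g^\alpha.
\end{equation}
Let $0<\epsilon<m-x$ and $\tau_\epsilon=\inf\{t:X_t\ge m-\epsilon\}$. Each
$h_p$ is the sum of a smooth function with compact support and a bounded
function vanishing on $[0,m-\epsilon/2]$. Apply It\^o's formula to the first
and the compensation formula to the second. This shows that Dynkin's formula
holds for $h_p$ up to time $\tau_\epsilon$. In particular,
\begin{equation}\label{stop}
h(x)=\E_x\big[e^{\theta(t\wedge\tau_\epsilon)}h(X_{t\wedge\tau_\epsilon})\big].
\end{equation}
We have $h(X_{\tau_\epsilon})\le\epsilon^{\alpha-1}$, and
$\{\tau_\epsilon>t\}$ increases to $\{\tau>t\}$ as $\epsilon\downarrow0$.
Hence $T_th=h$.

Next, $h_\alpha\le mh$ on $\R_+$, while $g\ge g(m/2)>0$ on $[m/2,m)$ and $h$
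is bounded below on $[0,m/2]$. So (\ref{Ah}) gives $Ah_\alpha\ge c_1-C_1h$
on $D$, for some $c_1,C_1>0$. By Dynkin's formula and (\ref{stop}),
\begin{align*}
c_1\E_x(1\wedge\tau_\epsilon)
&\le m\E_x[h(X_{1\wedge\tau_\epsilon})]
 +C_1\int_0^1\E_x[h(X_s);\tau_\epsilon>s]ds\\
&\le(m+C_1)h(x).
\end{align*}
Letting $\epsilon\downarrow0$ gives $T_11\le C_0h$. Applying $T_{t-1}$
extends the bound to all $t\ge1$.
\end{proof}

\begin{lemma}\label{acc}
For every $\epsilon\in(0,m)$ there are $r,c_2>0$ such that
$T_r1_{[0,\epsilon]}\ge c_2h$ on $D$.
\end{lemma}

\begin{proof}
Choose $z\in(\epsilon,m)$ with $C_0h(z)\le1/2$. Since
$h\le h(z)+h(0)1_{[0,z]}$, Lemma~\ref{harm} gives
\begin{equation}\label{bd}
T_11_{[0,z]}\ge \frac{h}{2h(0)}.
\end{equation}
Take $z'\in(z,m)$. By ergodicity and Lemma~\ref{ac}, a stationary path a.s.\
lies above $m$ at some integer time and below $\epsilon$ at a later integer
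time $t$. At the last time before $t$ when it is at least $z'$, it equals
$z'$, because it has no negative jumps. Hence there are deterministic
rational times $s<t$ for which
\[
\PP\Big(z<X_s<m,\ \sup_{s\le u\le t}X_u<m,\ X_t\le\epsilon\Big)>0.
\]
By the Markov property and the comparison of solutions,
$T_{t-s}1_{[0,\epsilon]}$ is bounded below on $[0,z]$ by a positive
constant. Together with (\ref{bd}), this proves the claim with $r=t-s+1$.
\end{proof}

\begin{theorem}\label{T4}
For every continuous function $f$ on $[0,m]$,
\begin{equation}\label{unif}
\lim_{t\to\infty}\ \sup_{x\in D}
\Big|\frac{T_tf(x)}{h(x)}-\frac{\chi(f)}{\chi(h)}\Big|=0.
\end{equation}
In particular, (\ref{pers}) holds uniformly in $x\in D$. For any initial law
on $D$, the conditional law of $X_t$ given $\tau>t$ converges weakly to
$\chi$, which is therefore the only quasi-stationary distribution on $D$.
\end{theorem}

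\begin{proof}
Let $x\le y$ in $D$, and let $\tau(x)\ge\tau(y)$ be the passage times of
$\{X_t(x)\}$ and $\{X_t(y)\}$. For bounded $\varphi$ we have
\begin{align*}
T_t\varphi(x)-T_t\varphi(y)
={}&e^{\theta t}\,\E[\varphi(X_t(x))-\varphi(X_t(y));\tau(y)>t]\\
&+e^{\theta t}\,\E[\varphi(X_t(x));\tau(y)\le t<\tau(x)].
\end{align*}
We draw two conclusions with the help of (\ref{contr}). First, if
$\varphi\ge0$ has Lipschitz constant $\ell$, then, since
$b-\theta=(2-\alpha)b$,
\begin{equation}\label{mono}
T_t\varphi(y)\le T_t\varphi(x)+\ell m\,e^{-(2-\alpha)bt},\qquad x\le y.
\end{equation}
Second, take $\varphi=f$. The first term above tends to zero with $y-x$, and
the second is at most $\|f\|[T_t1(x)-T_t1(y)]$ in absolute value. As $T_t1$
is monotone, $T_tf$ is continuous off a countable set, and hence
$\chi$-almost everywhere by Lemma~\ref{ac}.

For $t\ge1$ let $k_t=\inf_D(T_tf/h)$, and put $k^*=\chi(f)/\chi(h)$. By
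Lemma~\ref{harm}, $k_t$ is nondecreasing and $|k_t|\le C_0\|f\|$. By
Proposition~\ref{qsd}, $k_t\le k^*$. Suppose that
$d:=(k^*-\lim_tk_t)\chi(h)>0$. Put $H=2C_0\|f\|$, and choose
$\epsilon\in(0,m)$ such that $Hh(0)\chi[0,\epsilon]\le d/4$.

Fix $s\ge1$ and let $f_s=T_sf-k_sh$. Then $0\le f_s\le Hh$ and
$\chi(f_s)\ge d$. The Lipschitz functions
$x\mapsto\inf_{y\in D}\{f_s(y)+j|x-y|\}$ increase to $f_s$ at its continuity
points as $j\to\infty$. So there is a Lipschitz function $\varphi$, with
constant $\ell$ say, such that $0\le\varphi\le f_s$ and
$\chi(\varphi)\ge3d/4$. Note that $T_t\varphi\le Hh(0)$. Split the integral
$\chi(T_t\varphi)$ at $\epsilon$ and use (\ref{mono}). For every
$x\le\epsilon$ this gives
\[
\frac{3d}4\le\chi(T_t\varphi)
\le\frac d4+T_t\varphi(x)+\ell m\,e^{-(2-\alpha)bt}.
\]
Hence $T_tf_s\ge(d/4)1_{[0,\epsilon]}$ for large $t$. By Lemma~\ref{acc} we
obtain $T_{r+t}f_s\ge c_2dh/4$, that is, $k_{s+t+r}\ge k_s+c_2d/4$. Since
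$c_2$ and $d$ do not depend on $s$, this contradicts the convergence of
$k_s$. Therefore $k_t\to k^*$. The same argument for $-f$ completes the
proof of (\ref{unif}).

Taking $f=1$ gives (\ref{pers}). Integrating the asymptotics for $T_tf$ and
$T_t1$ against an initial law, and dividing, gives the last assertion.
\end{proof}

\section{Asymptotics of the backward estimators}

We finally study the estimators defined by (\ref{sum}) and (\ref{est}). With
$\eta_k$ given by (\ref{bwd}), let
\[
\mathbf R_k=\frac{1}{1+X_k}\binom{X_k}{1},\qquad
\xi_k=\frac{\eta_k}{1+X_k}.
\]
The minimizer of (\ref{sum}) is
\begin{equation}\label{wls}
\binom{\tilde\gamma_n}{\tilde\rho_n}
=\Big(\sum_{k=1}^n\mathbf R_k\mathbf R_k^\top\Big)^{-1}
\sum_{k=1}^n\frac{X_{k-1}}{1+X_k}\mathbf R_k.
\end{equation}
The proofs below show that all the estimators are well defined for large
$n$, almost surely.

\begin{lemma}\label{light}
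For a stationary solution of (\ref{sde}), $\E(|\xi_1|^q)<\infty$ for every
$q>0$.
\end{lemma}

\begin{proof}
We have $|\xi_1|\le\rho_*+\gamma_*+(1+X_0)/(1+X_1)$. By the last bound in
Proposition~\ref{mom}, $\E_x[(1+x)^q(1+X_1)^{-q}]$ is bounded in $x$.
\end{proof}

\begin{theorem}\label{T5}
For a solution of (\ref{sde}) with any initial law,
$(\tilde\gamma_n,\tilde\rho_n)$ converges a.s.\ to $(\gamma_*,\rho_*)$, and
\[
\sqrt n\binom{\tilde\gamma_n-\gamma_*}{\tilde\rho_n-\rho_*}
\overset{\rm d}{\longrightarrow}
N\big(\mathbf 0,\mathbf B^{-1}\mathbf C\mathbf B^{-1}\big).
\]
Here $\mathbf B=\E(\mathbf R_1\mathbf R_1^\top)$ and
$\mathbf C=\E(\xi_1^2\mathbf R_1\mathbf R_1^\top)$ are computed under the
stationary law, and both are positive definite.
\end{theorem}

\begin{proof}
Suppose first that the solution is stationary, and extend $\{X_k\}$ to all
integer times. Since $\mu$ is diffuse, $\mathbf u^\top\mathbf R_1\ne0$ a.s.\
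for every vector $\mathbf u\ne\mathbf 0$. Also $\eta_1$ is not a.s.\ zero,
for otherwise $X_1-m=\gamma_*^{-1}(X_0-m)$, contrary to
$\E(X_1-m\mid X_0)=\gamma(X_0-m)$. So $\mathbf B$ and $\mathbf C$ are
positive definite.

By (\ref{bwd}) and (\ref{wls}), the estimation error is
\[
\Big(\frac1n\sum_{k=1}^n\mathbf R_k\mathbf R_k^\top\Big)^{-1}
\frac1n\sum_{k=1}^n\xi_k\mathbf R_k.
\]
Let $\mathcal G_k=\sigma(X_j:j\ge k)$. The vector $\xi_k\mathbf R_k$ is
$\mathcal G_{k-1}$-measurable. It is square integrable by
Lemma~\ref{light}, and $\E(\xi_k\mathbf R_k\mid\mathcal G_k)=\mathbf 0$ by
Theorem~\ref{T1}. Strong consistency now follows from the ergodic theorem.

Read in decreasing order of $k$, these vectors form a stationary ergodic
sequence of square integrable martingale differences. The partial sums of
such a sequence, divided by $\sqrt n$, converge to the centered Gaussian law
with the covariance of one term; see Billingsley (1961) and use the
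Cram\'er-Wold device. By stationarity,
$n^{-1/2}\sum_{k=1}^n\xi_k\mathbf R_k$ converges to
$N(\mathbf 0,\mathbf C)$. This proves the theorem in the stationary case.

For a general initial law, let $\{X'_t\}$ be a stationary solution driven by
the same noise. Conditioning on the initial values and using (\ref{contr}),
we get $\sum_ke^{bk/2}|X_k-X_k'|<\infty$ a.s. Also $X'_k=O(k)$ a.s., since
$\mu$ has a finite mean. Each summand in (\ref{wls}) is a function of
$(X_{k-1},X_k)$ with gradient bounded by $C(1+X_{k-1}+X_k)$. So the sums
formed from the two solutions differ by an a.s.\ bounded amount, which
affects neither conclusion.
\end{proof}

Let $\check\gamma_n$ be the forward WCLSE of Li and Ma (2015), obtained by
minimizing $\sum_{k=1}^n(X_k-\gamma X_{k-1}-\rho)^2/(1+X_{k-1})$. Put
\[
\tilde\alpha_n=1+\frac{\log\tilde\gamma_n}{\log\check\gamma_n}.
\]

\begin{corollary}\label{cor}
For a solution of (\ref{sde}) with any initial law, the estimators
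$\tilde m_n$, $\tilde b_n$, $\tilde a_n$ and $\tilde\alpha_n$ are strongly
consistent. The vector $\sqrt n(\tilde b_n-b,\tilde a_n-a)$ and the variable
$\sqrt n(\tilde m_n-m)$ converge in distribution to nondegenerate centered
Gaussian limits.
\end{corollary}

\begin{proof}
The map $(\gamma_*,\rho_*)\mapsto(b,a)$ given by (\ref{est}) is a
diffeomorphism from $(0,1)\times(0,\infty)$ onto $(0,\infty)^2$. So the
assertions on $\tilde m_n$, $\tilde b_n$ and $\tilde a_n$ follow from
Theorem~\ref{T5} and the delta method. Under the stationary law, the terms
in the normal equations of the forward problem are integrable, their mean
matrix is positive definite, and $\E(\varepsilon_1\mid X_0)=0$. Hence
$\check\gamma_n\to e^{-b}$ a.s.\ by the ergodic theorem. The coupling in the
preceding proof extends this to any initial law. Then
$\tilde\alpha_n\to1+\theta/b=\alpha$.
\end{proof}

\begin{remark}
The weights in (\ref{sum}) cannot be dropped. The forward and backward
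ordinary least squares slopes have the same numerator. For a stationary
solution their denominators tend to infinity and differ by a quantity
bounded in probability. So the two slopes cannot have different limits in
probability, although $\gamma_*\ne\gamma$.
\end{remark}

\begin{remark}
The rate $\sqrt n$ for $(b,a)$ requires $\alpha$ to be known. Without that
knowledge, Theorem~\ref{T5} gives this rate for $a/b$ and $(\alpha-1)b$. In
the SCIR-model, $\tilde\alpha_n$ then inherits the rate
$n^{(\alpha-1)/\alpha}$ of $\check\gamma_n$ from Theorem~5.2 of Li and Ma
(2015). We do not claim that the backward estimators have the smallest
possible asymptotic variance.
\end{remark}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barczy, M., Ben Alaya, M., Kebaier, A. and Pap, G. (2019). Asymptotic
properties of maximum likelihood estimator for the growth rate of a stable
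CIR process based on continuous time observations. \textit{Statistics} 53,
533--568.
\item Bayraktar, E. and Cl\'ement, E. (2023). Estimation of a pure-jump
stable Cox-Ingersoll-Ross process. arXiv:2304.02386.
\item Bayraktar, E. and Cl\'ement, E. (2024). Volatility and jump activity
estimation in a stable Cox-Ingersoll-Ross model. arXiv:2407.21411.
\item Bertoin, J. (1996). \textit{L\'evy Processes}. Cambridge Univ. Press.
\item Billingsley, P. (1961). The Lindeberg-L\'evy theorem for martingales.
\textit{Proc. Amer. Math. Soc.} 12, 788--792.
\item Bryc, W., Dembo, A. and Kagan, A. (2005). On the maximum correlation
coefficient. \textit{Theory Probab. Appl.} 49, 132--138.
\item Cambanis, S. and Fakhre-Zakeri, I. (1994). On prediction of
heavy-tailed autoregressive sequences: forward versus reversed time.
\textit{Theory Probab. Appl.} 39, 217--233.
\item Chang, Y. and Chen, Q. (2024). On the maximal correlation of some
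stochastic processes. arXiv:2411.17109.
\item Duhalde, X., Foucart, C. and Ma, C. (2014). On the hitting times of
continuous-state branching processes with immigration. \textit{Stochastic
Process. Appl.} 124, 4182--4201.
\item Fries, S. and Zako\"{\i}an, J.-M. (2019). Mixed causal-noncausal AR
processes and the modelling of explosive bubbles. \textit{Econometric
Theory} 35, 1234--1270.
\item Fu, Z. and Li, Z. (2010). Stochastic equations of non-negative
processes with jumps. \textit{Stochastic Process. Appl.} 120, 306--330.
\item Gouri\'eroux, C. and Lu, Y. (2023). Noncausal affine processes with
applications to derivative pricing. \textit{Math. Finance} 33, 766--796.
\item Gouri\'eroux, C. and Zako\"{\i}an, J.-M. (2017). Local explosion
modelling by non-causal process. \textit{J. R. Stat. Soc. B} 79, 737--756.
\item Haas, B. and Rivero, V. (2012). Quasi-stationary distributions and
Yaglom limits of self-similar Markov processes. \textit{Stochastic Process.
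Appl.} 122, 4054--4095.
\item Handa, K. (2012). The sector constants of continuous state branching
processes with immigration. \textit{J. Funct. Anal.} 262, 4488--4524.
\item Handa, K. (2014). Ergodic properties for $\alpha$-CIR models and a
class of generalized Fleming-Viot processes. \textit{Electron. J. Probab.}
19; arXiv:1307.2407.
\item Hansen, L.P. and Scheinkman, J.A. (1995). Back to the future:
generating moment implications for continuous-time Markov processes.
\textit{Econometrica} 63, 767--804.
\item Jiao, Y., Ma, C. and Scotti, S. (2017). Alpha-CIR model with branching
processes in sovereign interest rate modeling. \textit{Finance Stoch.} 21,
789--813.
\item Kanter, M. (1972). Linear sample spaces and stable processes.
\textit{J. Funct. Anal.} 9, 441--459.
\item Li, Z. and Ma, C. (2015). Asymptotic properties of estimators in a
stable Cox-Ingersoll-Ross model. \textit{Stochastic Process. Appl.} 125,
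3196--3233; arXiv:1301.3243.
\item Papadatos, N. (2014). Some counterexamples concerning maximal
correlation and linear regression. \textit{J. Multivariate Anal.} 126,
114--117.
\item Singleton, K.J. (2001). Estimation of affine asset pricing models
using the empirical characteristic function. \textit{J. Econometrics} 102,
111--141.
\item Stannat, W. (2005). On the Poincar\'e inequality for infinitely
divisible measures. \textit{Potential Anal.} 23, 279--301.
\item Yoon, E.B., Park, K., Kim, S. and Lim, S. (2023). Score-based
generative models with L\'evy processes. \textit{Adv. Neural Inf. Process.
Syst.} 36.
\end{list}

\end{document}
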